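# Average-Reward Learning in Multichain MDPs without the Transition Graph: A Singular Perturbation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Heidt learn the optimal gain and gain-optimal policies of a multichain Markov decision process (MDP) from samples, given its transition graph. They propose to remove this assumption by discovering the graph online. We determine what its removal costs any algorithm. With the graph, an $\epsilon$-accurate answer can be certified. Without it, a learner that is almost surely eventually correct must revise its answer many times. For $n$ states, $A\ge2$ actions and fixed $\epsilon$, the minimax expected number of revisions is $\Theta(n^2\log A)$ for an $\epsilon$-optimal policy, and $\Theta(n^2A)$ for a gain-optimal policy or for Bather's decomposition. For estimating the optimal gain with $A$ also fixed, it is $n^{3/2}$ up to a factor $\log n$. We obtain the joint dependence on $n$, $A$ and $\epsilon$ up to logarithmic factors. We also find the least side information that restores certification. For $\epsilon$-optimal policies the number of edges of the graph suffices, and no other function of the model saves more than eight bits.

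**Keywords:** multichain MDPs; average reward; hierarchical decomposition; singular perturbations; mind changes; lower bounds

## 1 Introduction

In a multichain MDP, an arbitrarily rare transition can decide the long-run reward. A state that pays reward one forever has gain one. If it leaks to a worthless absorbing state with probability $\eta>0$, its gain is zero, however small $\eta$ is. A learner that knows the transition graph can tell these cases apart, while a learner that only has samples can never exclude the leak.

Yu and Heidt [18] use the graph to compute Bather's unique hierarchical decomposition (UHD) [5] and build reinforcement learning (RL) algorithms on it. Their gain estimates converge almost surely (a.s.), and the policies of their base algorithm are eventually gain-optimal [18, Thms. 3.1, 3.2]. They observe that the graph could be learned in parallel, and they propose to update an estimated decomposition as new transitions appear [18, Sec. 9].

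We ask how far the graph assumption can be weakened. The example above rules out a uniform bound on the time needed to become correct, so we use two other measures. The first is the number of *revisions*, the times an eventually correct learner replaces its answer. The second is the number of *labels*, the values that side information must be able to take if the learner is to stop with a certified answer. With

$$\Phi:=n\min\big\{nA,\ \sqrt{nA/\epsilon},\ n/\epsilon\big\},\tag{1.1}$$

Theorems 3.1 and 4.1 give the following orders. The tilde hides logarithmic factors.

| Target | Revisions, graph given | Revisions, no graph | Labels |
|---|---|---|---|
| optimal gain within $\epsilon$ | $0$ | $\tilde\Theta(\Phi)$ | $\tilde\Theta(\Phi)$ |
| $\epsilon$-optimal policy | $0$ | $\tilde\Theta(n^2\min\{A,1/\epsilon\})$ | $\Theta(n^2A)$ |
| Bather's UHD | $0$ | $\Theta(n^2A)$ | $\Theta(n^2A)$ |

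Behind these bounds is a question about MDPs alone: how many times can the optimal gain jump by a fixed amount under a sequence of perturbations, each infinitesimal relative to the previous one? In an uncontrolled chain, a jump requires the number of recurrent classes to fall [15], so there are at most $n-1$ jumps. With two actions per state the answer is $n^{3/2}$, up to a logarithm.

Earlier negative results concern a single perturbation. Without structural knowledge, infinite-horizon objectives admit no uniform sample bound [17], and neither do certificates of almost-sure reachability [3]. Positive results assume a lower bound on the nonzero transition probabilities [2], bounds on the bias span and transient times [20], or a communicating MDP [16]. Boone and Tuynman [7] characterize the communicating MDPs in which exact identification can stop. Singular perturbation theory for MDPs [1, 4] computes the limit along a given perturbation. None of these works counts how often the answer can change.

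Our general framework is borrowed. Topological criteria for statistical learning in the limit appear in [9, 10], and derived-set ranks measure mind changes in [13] and discontinuities in [11]. Forcing revisions by ever smaller perturbations is the method of Kelly and Mayo-Wilson [12]. Counting labels follows Ziegler's notion of discrete advice [19]. The contribution here consists of the constructions and matching structural bounds for multichain MDPs.

Section 2 defines the two measures and reduces them to statements about perturbations. Sections 3 and 4 give the constructions and the main results. Section 5 proves the upper bounds, Section 6 proves the reductions, and Section 7 discusses limitations.

## 2 Preliminaries

### 2.1 Multichain MDPs: definitions and notation

There are $n$ states, each with $A\ge2$ actions. A *pair* is a state–action pair. A *model* $\theta=(p,r)$ consists of transition probabilities and mean rewards in $[0,1]$. The set $\Theta$ of models is compact and has dimension $n^2A$. An *edge* is a triple $(s,a,s')$ with $p(s'\mid s,a)>0$, and the *graph* is the set of edges. Norms are sup-norms.

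Policies are stationary and nonrandomized. We write $P_\pi$, $r_\pi$ and $g_\pi$ for the transition matrix, reward vector and gain of $\pi$, and $g^*$ for the optimal gain. Some policy attains $g^*$ from all states, and every such policy satisfies $g^*=P_\pi g^*$. A function $v$ is *excessive* if $v\ge P_\pi v$ for all $\pi$. The function $g^*$ is excessive. See [14, Chap. 9] for these facts.

Let $H^\pi_F(s,u)$ be the probability that the chain under $\pi$, started at $s$, first enters the set $F$ at $u$, with time zero included. By optional stopping, every nonnegative excessive $v$ satisfies

$$v(s)\ge\sum_{u\in F}H^\pi_F(s,u)\,v(u).\tag{2.1}$$

A *loop* $\kappa=(U,\sigma)$ is a set of states $U$ with a choice $\sigma$ of actions on $U$ under which $U$ is a recurrent class. Its gain is $g_\kappa$. A loop $(U',\sigma')$ *contains* $(U,\sigma)$ if $U\subset U'$ and $\sigma'$ extends $\sigma$. By (2.1), nonnegative excessive functions are constant on loops. The word *self-loop* is reserved for an action that stays at its state with probability one.

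Bather's UHD consists of communicating classes, their class-preserving actions, and transient states, arranged in levels. We use only two of its properties. It is determined by the graph, and a pair is class-preserving exactly when it belongs to a loop. For the latter, every loop lies in a class [18, Lem. 3.1]. Conversely, a class-preserving pair $(s,a)$ is recurrent when combined with a policy that returns to $s$ within the class.

### 2.2 Revisions and labels

At each time a learner adaptively chooses a pair and observes a successor and a Bernoulli reward. It may randomize, and its memory and computation are unrestricted. It may remain silent at first, but from its first answer onward it holds an answer at all times. The targets are:

- $\mathsf{Gain}_\epsilon$: a vector $y$ with $\|y-g^*\|\le\epsilon$;
- $\mathsf{Pol}_\epsilon$: a policy $\pi$ with $g_\pi\ge g^*-\epsilon$ at all states;
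- $\mathsf{UHD}$: Bather's decomposition.

Throughout, $0<\epsilon\le1/6$, except that $\mathsf{Pol}_0$ denotes exact gain-optimality.

A learner is *valid* if, in every model, a.s. it holds a correct answer at all sufficiently large times. A *revision* replaces an answer by a different one. For a target $\mathsf T$, define

$$\operatorname{Rev}(\mathsf T):=\inf_{\text{valid learners}}\ \sup_{\theta}\ \mathbb E_\theta[\text{number of revisions}].$$

A *labeling* is any function $\lambda$ on $\Theta$. It *allows certification* if, for each $\delta>0$, some procedure that is told $\lambda(\theta)$ stops a.s. and answers correctly with probability at least $1-\delta$, for every $\theta$. Let $\operatorname{Lab}(\mathsf T)$ be the least number of values of such a labeling.

### 2.3 Reduction to sequences of perturbations

Lower bounds will come from scripts. A *move* at $\theta$ is a family of models $\theta^\eta$, $0<\eta<\eta_0$, that converges to $\theta$ as $\eta\downarrow0$. A *script* starts from a given model and has a fixed number of steps. At each step it offers a finite list of moves at the current model, depending on the past. Selecting a move and a size $\eta$ produces the next model.

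Some steps are designated as *tests*. A move *refutes* an answer if that answer is incorrect just after the move and at the start of every later test, whichever sizes and later moves are selected. A test has *weight* $c>0$ if, whatever the past, each currently correct answer is refuted by at least a fraction $c$ of the offered moves.

**Lemma 2.1.** *If $\mathsf T$ has a script with $T$ tests of weights $c_1,\dots,c_T$, then $\operatorname{Rev}(\mathsf T)\ge\sum_ic_i$ and $\operatorname{Lab}(\mathsf T)\ge T$.*

Upper bounds will come from chains. Let $V$ assign an open neighborhood $V(\theta)$ to each model. A *$V$-chain* is a sequence $\theta_0,\dots,\theta_K$ with $K\le n^2A$ and $\theta_k\in V(\theta_j)$ whenever $j<k$. An *online rule* reads a chain one model at a time and outputs a correct answer for each model. It may randomize. Its answers come from a fixed finite set $\mathcal Y$. For $\mathsf{Gain}_\epsilon$ this is an $\epsilon/2$-net of $[0,1]^n$, and otherwise it is the set of all answers.

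**Lemma 2.2.** *The following hold for each of the targets above.*

(i) *Let $X\subset\Theta$ be semialgebraic. Suppose an online rule changes its answer at most $M$ times in expectation on every $V$-chain in $X$. Then $\operatorname{Rev}\le M$ when the model is known to lie in $X$.*

(ii) *A labeling allows certification if every $\theta$ has a neighborhood in which one answer is correct for all models that share the label of $\theta$.*

(iii) *$\operatorname{Rev}\le n^2A$ and $\operatorname{Lab}\le n^2A+1$.*

Both lemmas are proved in Section 6.

**Remark 2.1 (Known graph, or known number of edges).** On the models with a given graph, the recurrent classes of each policy are fixed, so every $g_\pi$ is continuous. An online rule can therefore keep its first answer, which gives the zeros in the table. Models near $\theta$ have all the edges of $\theta$, so those with the same number of edges have the same graph. By (ii), the number of edges thus allows certification for $\mathsf{Gain}_\epsilon$, $\mathsf{Pol}_\epsilon$ and $\mathsf{UHD}$.

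**Remark 2.2 (The role of multichain structure).** Suppose $g^*$ is a constant $\gamma$, as in a weakly communicating MDP. The optimality equation gives $h$ and $\pi$ with $r_\mu+P_\mu h-h\le\gamma$ for all $\mu$, and equality for $\mu=\pi$. These relations persist approximately in all nearby models, so $g^*$ and $g_\pi$ stay close to $\gamma$ there. On such models $\mathsf{Gain}_\epsilon$ and $\mathsf{Pol}_\epsilon$ have $\operatorname{Rev}=0$ even without the graph.

All our moves are of one kind. To *link* a pair $(s,a)$ to a distribution $q$, or to a single state, is to replace $p(\cdot\mid s,a)$ by $(1-\eta)p(\cdot\mid s,a)+\eta q$, where $0<\eta<1$. Rewards never change, so the lower bounds also hold when rewards are known.

## 3 Estimating the optimal gain

### 3.1 A script with many jumps

A controller that can repeat an action at no risk can wait for its rarest transition. Linking such an action to a valuable state therefore makes the gain jump. To use the action for a second jump, we must first let its new successors return to it. The script below frees many actions at once in this way, at the expense of only logarithmically many states.

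Fix positive integers $N,E,D,m$ with $3\epsilon D\le1/2$. Fix nonempty sets $Q_1,\dots,Q_N\subset\{1,\dots,m\}$ of equal size such that

$$|Q_i\cap Q_j|\le|Q_i|/2\qquad(i\ne j).\tag{3.1}$$

A *pool of capacity $J$* consists of $\lceil J/(A-1)\rceil$ states, arranged in a deterministic cycle by action 1. Its other actions are self-loops, and $J$ of these pairs are called *spares*.

**Initial model.** There is an absorbing state $z$. There are $N$ *clients*, each a pool of capacity $ND$ with spares indexed by $(i,d)$, $i\le N$, $d\le D$. For each *era* $e=1,\dots,E$ there are also:

- $N$ *prize* states $y_{e,1},\dots,y_{e,N}$;
- $m$ *relays*, each a pool of capacity $N$;
- for each client, $m+1$ *gate* states numbered $0,\dots,m$, where action 1 of gate $l\ge1$ leads to relay $l$ of the same era.

All other actions are self-loops. The reward is one at prizes and zero elsewhere.

**Steps.** The eras are played in order. Era $e$ has rounds $i=1,\dots,N$, which use its own gates and relays.

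(a) For each $l\in Q_i$, link spare $i$ of relay $l$ to $y_{e,i}$.

(b) For each client in turn, and for $d=1,\dots,D$, link the client's spare $(i,d)$ to the following distribution. It spreads mass $\frac12+3\epsilon d$ uniformly over the client's gates in $Q_i$ and puts the rest on its gate 0. Each of these links is a test with a single move.

(c) Link every action of $y_{e,i}$ to $z$.

After round $N$, link action 2 of every gate of the era to a state of its client.

**Lemma 3.1.** *This script has $EN^2D$ tests, each of weight one for $\mathsf{Gain}_\epsilon$.*

*Proof.* Consider a client at some moment during (b), and write $y=y_{e,i}$. Earlier prizes belong to no loop, and later prizes are unreachable. The client's optimal gain is therefore its maximal probability of reaching $y$. Let $\gamma$ be the largest mass placed on the gates in $Q_i$ by any of the client's links in this era, or zero if there are none. We claim that this probability equals $\gamma$.

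Let $\Gamma$ consist of the client and its gates from earlier eras. The process can leave $\Gamma$ in two ways. It can enter an old relay, from which $y$ is unreachable. Or it can follow a link of the current era. Each spare is linked at most once per era, so in that case it lands on a gate in $Q_i$ with conditional probability at most $\gamma$. From the other current gates $y$ is unreachable. The probability is thus at most $\gamma$.

To attain $\gamma>0$, use the best spare at its state, action 1 elsewhere in the client, and action 2 at the old gates. The process returns to that spare until its current link is taken. From a gate in $Q_i$, it then reaches $y$ a.s. through the relay. This proves the claim.

By (3.1), $\gamma\le1/2$ before the client's first link of the round. After its $d$th link, $\gamma=\frac12+3\epsilon d$. Each test therefore raises the client's gain by at least $3\epsilon$, and the increase persists through the remaining tests of the round. In later rounds the gain at $y$ is zero instead of one. Hence no vector that is correct before the test is correct just after it or at a later test. ∎

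### 3.2 Lower and upper bounds

**Theorem 3.1 (Optimal gain).** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $A\ge2$ and $0<\epsilon\le1/6$, both $\operatorname{Rev}(\mathsf{Gain}_\epsilon)$ and $\operatorname{Lab}(\mathsf{Gain}_\epsilon)$ lie between*

$$\frac{c\,n}{\ln n}\min\Big\{nA,\ \sqrt{\frac{nA}{\epsilon}},\ \frac{n}{\epsilon\ln n}\Big\}\qquad\text{and}\qquad17\,\Phi+1.$$

*For fixed $A$ and $\epsilon$, they are $\Omega(n^{3/2}/\log n)$ and $O(n^{3/2})$.*

*Proof of the lower bound.* Set $m=4\lceil16\ln n\rceil$, $M=\lfloor n/(4m+8)\rfloor$, and

$$D=\min\Big\{\Big\lfloor\frac1{6\epsilon}\Big\rfloor,\Big\lfloor\frac{nA}4\Big\rfloor\Big\},\qquad N=\min\Big\{\Big\lfloor\sqrt{\frac{nA}{4D}}\Big\rfloor,M\Big\},\qquad E=\Big\lfloor\frac MN\Big\rfloor.$$

These are positive for large $n$. Split $\{1,\dots,m\}$ into quadruples, and form each $Q_i$ by choosing one random element from each quadruple. By Hoeffding's inequality, two given sets violate (3.1) with probability at most $e^{-m/32}\le n^{-2}$. Since $N\le n$, suitable sets exist.

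The number of states is at most

$$1+N\Big\lceil\frac{ND}{A-1}\Big\rceil+EN(2m+2)\ \le\ \frac{2N^2D}{A}+EN(2m+4)\ \le\ n.$$

We pad with isolated absorbing states. For absolute constants $c',c''>0$, the number of tests satisfies

$$EN^2D\ge\frac{MND}2\ge\frac{c'n}{\ln n}\min\Big\{\sqrt{nAD},\ \frac{nD}{\ln n}\Big\},\qquad D\ge c''\min\{1/\epsilon,\ nA\}.$$

Lemmas 3.1 and 2.1 now give the bound. ∎

The upper bound is proved in Section 5.2. For fixed $A$ and $\epsilon$, the idea is as follows. The gain can fall only $O(n)$ times, and each rise requires a loop to acquire an edge. Loops with at most $b$ states can do so $O(nb)$ times. A larger loop lifts the gain of more than $b$ states at once, which can happen $O(n^2/b)$ times. The two terms balance at $b=\sqrt n$.

**Remark 3.1 (Convergent estimates).** Suppose $g^{(t)}\to g^*$ a.s. in every model, as in [18, Thm. 3.1] but without the graph. Hold a vector $y$, and reset it to $g^{(t)}$ whenever $\|g^{(t)}-y\|>\epsilon/2$. This is a valid learner. The lower bound therefore applies to the number of fluctuations of size $\epsilon/2$ in any such sequence.

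## 4 Learning policies and Bather's decomposition

### 4.1 A script with reusable traps

A policy can be ruined at states where it spends a negligible fraction of its time. We place many such states on a cycle and spoil their actions one at a time with edges to a trap. We then open an exit from the trap and bring in a rewarding action that is left still more rarely. All the spoiled actions become usable again.

Let $n\ge4$, and set

$$m=\lfloor(n-1)/3\rfloor,\qquad I=\min\{\lfloor A/2\rfloor,\lfloor1/(3\epsilon)\rfloor\},\qquad J=\lfloor A/I\rfloor\ge2.$$

**Initial model.** The states are $z$, $x_1,\dots,x_m$, $u_1,\dots,u_m$ and $y_1,\dots,y_m$, plus at most two unused states. Write $x_{m+1}=y_1$. Every action is a self-loop. At each $y_k$, action $l\le I$ has reward $\rho_l=1-3\epsilon(l-1)\ge3\epsilon$, and action $A$ is called *forward*. All other rewards are zero. At each $x_q$, $q\le m$, fix $I$ disjoint *groups* of $J$ actions.

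**Steps.** There are stages $t=1,\dots,mI$. Write

$$t=(k-1)I+l=(i-1)m+j,\qquad1\le l,i\le I,\quad1\le j,k\le m.$$

Stage $t$ uses the rewarding pair $(y_k,l)$, group $i$, and the trap $u_j$.

(a) If $j=1$, link each group-$i$ action at each $x_q$ to $x_{q+1}$. If $l=1$ and $k>1$, link the forward action of $y_{k-1}$ to $y_k$.

(b) Link $(y_k,l)$ to $x_1$, with $\eta$ small enough for Lemma 4.1(i) below. Declare all group-$i$ actions *unspoiled*.

(c) For each $q=1,\dots,m$, run $J-1$ tests. A test offers one move for each unspoiled group-$i$ action at $x_q$. The move *spoils* that action by linking it to $u_j$.

(d) Link $(y_k,l)$ to $z$, and link $(u_j,i)$ to $y_1$. If $j=m$, also link to $z$ every group-$i$ action at $x_1,\dots,x_m$ and action $i$ at $u_1,\dots,u_m$.

**Lemma 4.1.** *The following hold just before and just after each test of stage $t$.*

(i) *Any choice of one unspoiled group-$i$ action at each $x_q$ extends to a loop that contains $y_1$ and the pair $(y_k,l)$, and has gain at least $\rho_l-\epsilon$.*

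(ii) *No spoiled pair belongs to a loop.*

(iii) *Every policy with $g_\pi(y_1)\ge g^*(y_1)-\epsilon$ uses action $l$ at $y_k$, the forward action at $y_1,\dots,y_{k-1}$, and an unspoiled group-$i$ action at each $x_q$.*

*Proof.* (i) Use the chosen actions, action $i$ at $u_1,\dots,u_{j-1}$, the forward action at $y_1,\dots,y_{k-1}$, and action $l$ at $y_k$. The successors of $x_q$ are then $x_q$, $x_{q+1}$, and some of $u_1,\dots,u_{j-1}$. Each of the latter leads only to itself and $y_1$. So from $x_1$ the chain reaches $y_k$ in a finite mean time $\tau$, which does not depend on the sizes used in (b) and (c). The recurrent class of $y_k$ contains all $x_q$ and $y_1$, and its gain is $\rho_l/(1+\eta\tau)$. There are finitely many choices of actions, so all sufficiently small $\eta$ in (b) work for all of them.

(ii) A pair outside $z$ with an edge to $z$ belongs to no loop. Each action at $u_j$ is a self-loop or has an edge to $z$. Hence every loop through $u_j$ is a singleton. A loop containing a spoiled pair would contain both $x_q$ and $u_j$.

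(iii) By (i), some loop of $\pi$ that is reachable from $y_1$ has gain at least $\rho_l-2\epsilon$. This number is positive and exceeds $\rho_l-3\epsilon$, so the loop contains a pair $(y_{k'},l')$ with $l'\le l$. States $y_{k'}$ with $k'>k$ are unreachable, and the rewarding pairs of earlier stages have edges to $z$. The pair is therefore $(y_k,l)$, and the loop also contains $x_1$.

This loop uses no self-loop and no pair with an edge to $z$. That leaves only group $i$ at each $x_q$, and only the forward action at each $y_{k'}$ with $k'<k$. Following these actions from $x_1$ shows that the loop contains all of these states. By (ii), its actions are unspoiled. ∎

### 4.2 Lower and upper bounds

**Theorem 4.1 (Policies and the decomposition).** *There is an absolute constant $c>0$ such that the following hold for $n\ge4$, $A\ge2$ and $0<\epsilon\le1/6$.*

(i) *For $\epsilon$-optimal policies,*

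$$\frac{c\,n^2}{\epsilon}\ln(1+A\epsilon)\ \le\ \operatorname{Rev}(\mathsf{Pol}_\epsilon)\ \le\ n^2\min\Big\{A,\ \frac{54\ln(4A)}\epsilon\Big\}.$$

(ii) *$\operatorname{Rev}(\mathsf{Pol}_0)$ and $\operatorname{Rev}(\mathsf{UHD})$ lie between $c\,n^2A$ and $n^2A$.*

(iii) *$\operatorname{Lab}(\mathsf{Pol}_\epsilon)$ and $\operatorname{Lab}(\mathsf{UHD})$ lie between $n^2A/144$ and $n^2A$.*

*Proof.* The upper bounds $n^2A$ follow from Lemma 2.2(iii) and Remark 2.1. The remaining upper bound is proved in Section 5.3.

For the lower bounds, consider a test at $x_q$ with $b$ unspoiled actions. By Lemma 4.1(iii), a correct policy uses one of them. Once that action is spoiled, the policy is incorrect through the remaining tests of the stage. It is also incorrect at the tests of later stages, which require an action other than $l$ at $y_k$. The test thus has weight $1/b$ for $\mathsf{Pol}_\epsilon$, and Lemma 2.1 gives

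$$\operatorname{Rev}(\mathsf{Pol}_\epsilon)\ge m^2I\sum_{b=2}^J\frac1b .$$

We have $m\ge n/6$. If $I=\lfloor A/2\rfloor$, the right side is at least $m^2A/6$, and $A\ge\epsilon^{-1}\ln(1+A\epsilon)$. Otherwise $I\ge1/(6\epsilon)$ and $J\ge\max\{2,A\epsilon\}$. Both cases give (i). A learner valid for $\mathsf{Pol}_0$ is valid for $\mathsf{Pol}_\epsilon$ with $\epsilon=1/(3A)$, which gives the first claim of (ii).

For $\mathsf{UHD}$, every test has weight one. By Lemma 4.1(i) and (ii), the spoiled pair is class-preserving before the test and fails to be so afterward, through the last test of the stage. In later stages $(y_k,l)$ has ceased to be class-preserving.

Finally, $IJ\ge A/2$, so the number of tests is $m^2I(J-1)\ge m^2A/4\ge n^2A/144$. Lemma 2.1 gives the rest of (ii) and (iii). ∎

**Remark 4.1.** For fixed $\epsilon$, part (i) gives $\Theta(n^2\log A)$. By Lemma 4.1(iii), the policy lower bounds hold even if performance is required from only one initial state. Since $\log_2144<8$, part (iii) shows that the number of edges is within eight bits of the shortest side information that allows certification. The competing information may depend on all the numerical parameters of the model.

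## 5 Proofs of the upper bounds

### 5.1 Supporting lemmas

Put $\xi=\epsilon/(100n^3A)$. We first record what survives a small perturbation.

**Lemma 5.1.** *Every $\theta$ has an open neighborhood $V(\theta)$ whose members $\theta'$ satisfy the following.*

(N1) *Every edge of $\theta$ is an edge of $\theta'$.*

(N2) *No probability $H^\pi_F(s,u)$ is smaller in $\theta'$ than in $\theta$ by more than $\xi$.*

(N3) *If $\kappa$ is a loop of both models, then $|g_\kappa(\theta')-g_\kappa(\theta)|\le\xi$.*

(N4) *Every loop $\kappa'$ of $\theta'$ contains a loop $\kappa$ of $\theta$ with $g_\kappa(\theta)\ge g_{\kappa'}(\theta')-\xi$.*

(N5) *Let $f=g^*(\theta')-g^*(\theta)$. If $\max f>\xi$, then $\theta$ has a loop on which $f\ge\max f-\xi$ and one of whose pairs has a new successor in $\theta'$.*

*Proof.* It suffices to prove each property for all $\theta'$ close enough to $\theta$. Property (N1) is immediate. For (N2), $H^\pi_F(s,u)$ is a sum over finite paths of continuous nonnegative terms, so it is lower semicontinuous. Property (N3) is the continuity of the stationary distribution of an irreducible chain.

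Suppose (N4) fails along a sequence $\theta^i\to\theta$. Pass to a subsequence with a common $\kappa'=(U',\sigma')$ whose stationary distributions converge. In $\theta$, the set $U'$ is closed under $\sigma'$ and the limit distribution is stationary. The limit is thus a mixture of the stationary distributions of loops of $\theta$ contained in $\kappa'$. So $g_{\kappa'}(\theta^i)$ converges to an average of their gains, a contradiction.

Suppose (N5) fails along $\theta^i\to\theta$. We may assume that the $\theta^i$ share a graph and an optimal policy $\pi$, and that $g^*(\theta^i)\to v$. With $P_\pi$ taken in $\theta$, we have $v=P_\pi v$ and $g^*(\theta)\ge P_\pi g^*(\theta)$. Hence $\bar f=v-g^*(\theta)$ satisfies $\bar f\le P_\pi\bar f$, and $\max\bar f\ge\xi$.

The set where $\bar f$ is maximal is then closed under $P_\pi$, so it contains a loop $\kappa$ of $\pi$. If no pair of $\kappa$ had a new successor, $\kappa$ would be a loop of each $\theta^i$. On its states we would have $v=g_\kappa(\theta)\le g^*(\theta)$, contradicting $\max\bar f>0$. Thus $\kappa$ satisfies (N5) for large $i$, a contradiction. ∎

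Fix a $V$-chain $\theta_0,\dots,\theta_K$ for these neighborhoods, and write $g_k=g^*(\theta_k)$. Note that $Kn\xi\le\epsilon/100$.

Bather's classes can both merge and split along the chain, so we use a coarser partition that only merges. The *blocks at time $k$* form the finest partition of the states in which every loop of each of $\theta_0,\dots,\theta_k$ lies in one part. Let $\rho_k(B)$ be the largest gain of a loop of $\theta_k$ inside $B$, or zero if there is none.

If $v$ is excessive for $\theta_k$ and takes values in $[0,1]$, then

$$|v(s)-v(u)|\le n\xi\qquad\text{for $s,u$ in the same block at time }k.\tag{5.1}$$

Indeed, if $s$ and $u$ lie in a loop of some $\theta_j$, $j\le k$, then (N2) and (2.1) with $F=\{u\}$ give $v(s)\ge v(u)-\xi$. Any two states of a block are joined by fewer than $n$ such comparisons.

For a block $B$ at time $k+1$, define its *loss* as $\ell_k(B)=(\rho_k(B)-\rho_{k+1}(B))^+$.

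**Lemma 5.2 (Total variation along a chain).**

$$\sum_k\sum_B\ell_k(B)\le2n,\qquad\sum_k\max_s\big(g_k(s)-g_{k+1}(s)\big)^+\le2n,\qquad\sum_k\sum_s\big(g_{k+1}(s)-g_k(s)\big)^+\le3n^2.$$

*Proof.* Let $\Psi_k\in[0,n]$ be the sum of $\rho_k(B)$ over the blocks at time $k$. Summing $\rho_k$ over the coarser blocks at time $k+1$ gives at most $\Psi_k$. By (N4), $\rho_{k+1}(B)\le\rho_k(B)+\xi$. Therefore

$$\Psi_k-\Psi_{k+1}\ge\sum_B\ell_k(B)-n\xi,$$

and the total loss is at most $n+Kn\xi\le2n$.

Next let $\pi$ be optimal for $\theta_k$, let $F$ be its set of recurrent states, and compute $H=H^\pi_F$ in $\theta_k$. Then $g_k(s)=\sum_{u\in F}H(s,u)g_k(u)$. If $u\in F$ lies in the block $B$ at time $k+1$, then (5.1) gives

$$g_k(u)\le\rho_k(B)\le\rho_{k+1}(B)+\ell_k(B)\le g_{k+1}(u)+n\xi+\ell_k(B).$$

By (2.1) and (N2), $g_{k+1}(s)\ge\sum_uH(s,u)g_{k+1}(u)-n\xi$. Combining these inequalities,

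$$g_k(s)-g_{k+1}(s)\le\max_B\ell_k(B)+2n\xi .$$

The second sum is thus at most $n+3Kn\xi\le2n$. Gains lie in $[0,1]$, so the total rise at each state is at most $2n+1\le3n$. ∎

### 5.2 Proof of the upper bound in Theorem 3.1

**Lemma 5.3.** *If $\|g_{k+1}-g_k\|>\epsilon/2$ at every step of a $V$-chain, then $K\le17\Phi$.*

*Proof.* By Lemma 5.2, some coordinate falls by more than $\epsilon/2$ in at most $4n/\epsilon$ steps. In every other step some coordinate rises by more than $\epsilon/2$. There (N5) supplies a loop that acquires an edge and on which the gain rises by at least $\epsilon/4$.

Fix an integer $b\ge0$. If the loop has at most $b$ states, then a pair with at most $b$ successors acquires another. By (N1), this happens at most $b$ times for each pair. If the loop is larger, the step contributes at least $(b+1)\epsilon/4$ to the third sum in Lemma 5.2. Hence

$$K\le\frac{4n}\epsilon+nAb+\frac{12n^2}{(b+1)\epsilon}.$$

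Taking $b=0$ gives $K\le16n^2/\epsilon$. If $1/\epsilon\le nA$, taking $b=\lfloor\sqrt{n/(A\epsilon)}\rfloor$ gives $K\le17n\sqrt{nA/\epsilon}$. Finally, $K\le n^2A$ by definition, and $n^2A\le n\sqrt{nA/\epsilon}$ when $1/\epsilon>nA$. ∎

Consider the online rule that outputs a point of $\mathcal Y$ within $\epsilon/2$ of $g_k$, at the start and whenever its answer becomes incorrect. The models at which it does so form a $V$-chain as in Lemma 5.3. By Lemma 2.2(i), $\operatorname{Rev}(\mathsf{Gain}_\epsilon)\le17\Phi$.

For labels we use a version of the oscillation rank of [11]. By Lemma 2.2(iii) we may assume $17\Phi<n^2A$, so that $K:=\lfloor17\Phi\rfloor+1\le n^2A$. Let $\Theta_0=\Theta$. Let $\Theta_{j+1}$ consist of those $\theta\in\Theta_j$ every neighborhood of which contains some $\theta'\in\Theta_j$ with $\|g^*(\theta')-g^*(\theta)\|>\epsilon$.

Starting from a point of $\Theta_K$, we could choose points of $\Theta_{K-1},\dots,\Theta_0$ in succession to form a $V$-chain that contradicts Lemma 5.3. So $\Theta_K$ is empty. Label $\theta$ by the largest $j$ with $\theta\in\Theta_j$. Then $g^*(\theta)$ is a correct answer for all nearby models with the same label. Lemma 2.2(ii) gives $\operatorname{Lab}(\mathsf{Gain}_\epsilon)\le K\le17\Phi+1$. ∎

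### 5.3 Proof of the upper bound in Theorem 4.1(i)

The online rule maintains a nearly best loop in each block and steers optimally toward these loops.

**Step 1: eligible loops.** Divide the period during which a set $B$ is a block into *spells*. The first spell starts when $B$ becomes a block. Consider a spell that starts at time $j$.

If $\rho_j(B)\le\epsilon/4$, the spell is *idle* and lasts as long as $B$ is a block. Otherwise, call a loop $\kappa$ of $\theta_k$ inside $B$ *eligible* at time $k\ge j$ if

$$g_\kappa(\theta_k)\ge\rho_j(B)-\epsilon/4+(k-j)\xi .\tag{5.2}$$

A new spell starts at the first time no loop is eligible.

Blocks only merge, so fewer than $2n$ sets are ever blocks. If a spell ends for lack of an eligible loop, then $\rho(B)$ has fallen by at least $\epsilon/4-K\xi\ge\epsilon/5$ during it. By Lemma 5.2, there are at most $2n+10n/\epsilon\le12n/\epsilon$ spells.

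**Step 2: selecting a loop.** We use random priorities, a device familiar from online algorithms (cf. [8]), with weights that account for the growth of loops. Give each set of states with a choice of actions, $\kappa=(U,\sigma)$, the weight $w(\kappa)=(2A)^{-|U|}$ and an independent exponential clock of rate $w(\kappa)$. In each block whose spell is not idle, select the eligible loop with the smallest clock. Spells and eligibility do not depend on the clocks.

Let $W_k$ be the total eligible weight at time $k$ in a given spell. The sum of $A^{-|U|}$ over all loops of a model is the expected number of recurrent classes of a uniformly random policy. Hence

$$(2A)^{-n}\le W_k\le n.$$

Between consecutive times $k$ and $k+1$ of the spell, let weight $W^-$ leave the eligible set and weight $W^+$ enter it. We claim that $W^+\le W^-/2$.

By (N4) and (5.2), an entering loop $\kappa'$ contains a loop $\kappa$ that was eligible at time $k$. The containment is proper, because $\kappa'$ was not eligible. Since $\kappa'$ is irreducible in $\theta_{k+1}$, $\kappa$ is no longer a loop, so it has left the eligible set.

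Now fix such a $\kappa=(U,\sigma)$, and extend $\sigma$ to a policy uniformly at random. This policy agrees with a given loop $(U',\sigma')$ containing $\kappa$ with probability $A^{-|U'\setminus U|}$. These events are disjoint for distinct loops of $\theta_{k+1}$, because a policy has at most one recurrent class containing $U$. The loops that properly contain $\kappa$ therefore have total weight

$$w(\kappa)\sum_{\kappa'}(2A)^{-|U'\setminus U|}\le w(\kappa)/2.$$

Summing over $\kappa$ proves the claim, and gives $W_{k+1}\le W_k-W^-/2$.

The selection changes only if the smallest clock in the union of the two eligible sets belongs to a loop that enters or leaves. This has probability

$$\frac{W^-+W^+}{W_k+W^+}\le\frac{3W^-}{2W_k}\le3\ln\frac{W_k}{W_{k+1}} .$$

The expected number of changes within a spell is thus at most $3\ln\big(n(2A)^n\big)\le3n\ln(4A)$.

**Step 3: deriving a policy.** At time $k$, consider the following stopping problem in $\theta_k$. The controller may stop at any state of a selected loop and collect that loop's gain. Never stopping pays zero. The value $v$ is excessive and lies in $[0,1]$.

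If the current spell of $B$ began at time $j$, then $\rho_k(B)\le\rho_j(B)+\xi$ by (N4). Together with (5.1) and (5.2), this gives $v\ge\rho_k(B)-\epsilon/4-(n+1)\xi$ on $B$. For an idle spell the same inequality holds because $v\ge0$. Apply (2.1) to an optimal policy of $\theta_k$ and its recurrent states to obtain

$$v\ge g_k-\epsilon/4-(n+1)\xi .\tag{5.3}$$

The stopping problem is a finite MDP with nonnegative rewards and bounded total reward, so it has a stationary optimal rule [14, Sec. 7.2]. Let $F$ be the union of the selected loops in which this rule stops at some state. Since $v$ is constant on loops, on $F$ it equals the gain of the corresponding loop. Let $\hat\pi$ follow the selected loops on $F$ and the optimal rule elsewhere. The rule does not stop before entering $F$, so in $\theta_k$,

$$v(s)=\sum_{u\in F}H^{\hat\pi}_F(s,u)\,v(u).$$

Suppose the same loops are selected at a time $k'\ge k$. They are then loops of $\theta_{k'}$, and (N2), (N3) and (5.3) give

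$$g_{\hat\pi}(\theta_{k'})\ge v-(n+1)\xi\ge g_k-\epsilon/2 .$$

So $\hat\pi$ is $\epsilon$-optimal at time $k'$ unless $g_{k'}(s)>g_k(s)+\epsilon/2$ for some $s$.

The online rule recomputes $\hat\pi$ when a spell starts, when a selection changes, or when such a rise has occurred. By Lemma 5.2, the last case arises at most $6n^2/\epsilon$ times. The expected number of changes is at most

$$\frac{12n}\epsilon\big(1+3n\ln(4A)\big)+\frac{6n^2}\epsilon\le\frac{54\,n^2\ln(4A)}\epsilon .$$

Lemma 2.2(i) completes the proof. ∎

## 6 Proofs of the reduction lemmas

### 6.1 Proof of Lemma 2.1

For a fixed learner and time $t$, the law of its history up to $t$ depends continuously on the model in total variation. This follows by coupling the $t$ samples one at a time.

*Revisions.* Fix a valid learner and $\delta>0$, and let the script have $K$ steps. Its sequences of moves form a finite tree. Working down from the root, we assign a model $\theta_v$ and a time $t_v$ to each node $v$. Choose $t_v$ later than the parent's time, and so large that under $\theta_v$ the answer at $t_v$ is correct with probability at least $1-\delta$. For each child $w$, choose the size of its move so that the laws up to $t_v$ under $\theta_v$ and $\theta_w$ are within $\delta$. For any leaf $f$ below $v$, the laws up to $t_v$ under $\theta_v$ and $\theta_f$ are then within $K\delta$.

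Suppose a test of weight $c$ starts at $v$. Let $q_w$ be the probability under $\theta_v$ that the learner holds, at time $t_v$, an answer incorrect for $\theta_w$. The average of $q_w$ over the children is at least $c(1-\delta)$.

Take a leaf $f$ below $w$. Under $\theta_f$, the answer at $t_v$ is incorrect for $\theta_w$ with probability at least $q_w-K\delta$. The answer at $t_w$ is correct for $\theta_w$ with probability at least $1-(K+1)\delta$. So a revision occurs in $(t_v,t_w]$ with probability at least $q_w-(2K+1)\delta$.

These intervals are disjoint along a path. Averaging over uniformly random moves shows that some leaf model has at least $\sum_ic_i-K(2K+2)\delta$ expected revisions. Let $\delta\downarrow0$.

*Labels.* Suppose $\lambda$ allows certification. Choose $\delta$ with $c_i(1-2\delta)>2\delta$ for all $i$, and fix the corresponding procedure. We follow one path through the script.

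Let a test of weight $c$ start at $\theta$. Choose $t$ so that, given $\lambda(\theta)$, the procedure stops by time $t$ with a correct answer with probability at least $1-2\delta$. Some move refutes an answer returned by time $t$ with probability at least $c(1-2\delta)>2\delta$. Select that move. Keep its size and all later sizes so small that the law up to $t$, with input $\lambda(\theta)$, changes by at most $\delta$ in total.

If a later test started at a model with the same label, the procedure would err there with probability greater than $\delta$. Hence the $T$ tests start at models with distinct labels. ∎

### 6.2 Proof of Lemma 2.2

*Confidence sets.* Sample every pair once per round, and let $\hat\theta_i$ be the empirical model after $i$ rounds. Put

$$C_j=\Big\{\theta'\in\Theta:\ \|\theta'-\hat\theta_i\|\le\sqrt{\tfrac{\ln(4n(n+1)Ai^2/\delta)}{2i}}\ \text{ for all }i\le j\Big\}.$$

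These compact sets are nested, and their diameters tend to zero. By Hoeffding's inequality, the true model $\theta$ lies in all of them with probability at least $1-\delta$. On the complementary event, some $C_j$ is a.s. empty. Otherwise the sets would have a common point, which would equal $\lim\hat\theta_i=\theta$.

*Part (ii).* Stop as soon as some answer is correct for every model in $C_j$ that has the given label, and return it. This condition holds vacuously if $C_j$ is empty. If $\theta$ lies in all $C_j$, the condition eventually holds by hypothesis, and the answer is correct.

*Ranks.* The gain $g_\pi$ is the unique $g$ for which $g=P_\pi g$ and $g+h=r_\pi+P_\pi h$ hold for some $h$. By the Tarski–Seidenberg theorem, each answer is therefore correct on a semialgebraic set of models. Define the *type* of a model as its set of correct answers in $\mathcal Y$. Let $X_0=X$, and let $X_{j+1}$ be the set of points at which the type, restricted to $X_j$, is not locally constant.

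Each $X_{j+1}$ is semialgebraic and closed in $X$. It is covered by the sets $\overline Z\setminus Z$, where $Z$ ranges over the finitely many type classes of $X_j$. A nonempty semialgebraic set satisfies $\dim(\overline Z\setminus Z)<\dim Z$ [6, Prop. 2.8.13]. Hence $X_{n^2A+1}$ is empty.

Let the *rank* of $\theta\in X$ be the largest $j$ with $\theta\in X_j$. There is an open neighborhood $V'(\theta)\subset V(\theta)$ in which no point of $X$ has larger rank, and all points of equal rank have the type of $\theta$.

*Part (i).* The learner chooses a sequence of *anchors*. After round $j$, it looks for $\theta'\in X\cap C_j$ with $C_j\subset V'(\theta')$ whose rank is smaller than that of the previous anchor, if any. If there is one, it becomes the next anchor, and the learner adopts the online rule's answer to it. The data after $j$ rounds take finitely many values, so these choices are measurable. If $C_j$ becomes empty, the learner keeps its answer and starts a new run with fresh data.

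The anchors of a run have decreasing ranks and form a $V$-chain. They are independent of the rule's randomization. The expected number of runs is at most $1/(1-\delta)$, and each restart causes at most one extra revision. The expected number of revisions is thus at most $(M+\delta)/(1-\delta)$.

In the last run, a.s. $\theta$ lies in every $C_j$, so some anchor is chosen. Let $\theta'$ be the last one. Then $\theta\in V'(\theta')$. The rank of $\theta$ cannot be smaller than that of $\theta'$, since $\theta$ would then eventually qualify as a further anchor. So the two models have the same type, and the learner is valid. Let $\delta\downarrow0$.

*Part (iii).* Any online rule changes its answer at most $n^2A$ times on a chain, so (i) gives the first bound. Labeling by rank, with $X=\Theta$, satisfies the hypothesis of (ii) and gives the second. ∎

## 7 Concluding remarks

Almost-sure eventual guarantees survive the removal of the transition graph, as Yu and Heidt anticipated, but the answers become unstable. In the worst case, any online estimate of Bather's UHD must change a number of times proportional to the number of model parameters. A coarse estimate of the optimal gain must change about $n^{3/2}$ times. For certification, the graph can be replaced by its number of edges, and for policies essentially nothing shorter suffices.

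Two logarithmic gaps remain. In Theorem 3.1 the bounds differ by a factor $O(\log n)$ for fixed $A$ and $\epsilon$, and by $O(\log^2n)$ in general. In Theorem 4.1(i) they match for fixed $\epsilon$ and for $\epsilon\le1/A$, and otherwise differ by at most $O(\log A)$.

Like the guarantees in [18], these results are asymptotic. The hard models depend on the learner and contain very small probabilities. The learners behind the upper bounds store the empirical model, and no computational efficiency is claimed for them. We leave open whether stochastic approximation methods can attain the same revision counts.
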